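\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Product Law for Solving Monotone Variational Inequality Problems without Jacobian Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quasi-Newton methods replace Jacobians by information collected from operator values, and their fast rates rely on a Jacobian that varies slowly. In this paper, we determine what can be achieved without such an assumption. Let $F$ be monotone, and suppose that at almost every point the $j$th singular value of its Jacobian is at most $\sigma_j$. The singular vectors may change arbitrarily from point to point. We prove that the deterministic complexity of reaching residual $\eps$ from distance $R$ is $\min_j\, j\,(1+\sigma_jR/\eps)$, up to logarithmic factors, for every dimension and every sequence $(\sigma_j)$. The upper bound is attained by a Jacobian-free hyperplane method on any closed convex set. The lower bound holds for infinitely differentiable convex--concave problems, even if all derivatives are available. In particular, the decay $\sigma_j=j^{-\alpha}$ gives the optimal dimension-free rate $k^{-\max\{1,\alpha\}}$ up to logarithms. A bound on the nuclear or Frobenius norm of the Jacobian, which is known to accelerate bilinear problems, gives no polynomial gain for nonlinear ones.
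\end{abstract}

\section{Introduction}

Consider a monotone mapping $F:\R^n\to\R^n$ and a nonempty closed convex set $C\subseteq\R^n$. The variational inequality problem VIP$(F,C)$ asks for a point $x^*\in C$ with
\begin{equation}\label{VIP}
\ip{F(x^*)}{x-x^*}\ge0,\qquad\forall\,x\in C .
\end{equation}

Solodov and Svaiter \cite{SS} used separating hyperplanes to globalize Newton's method without regularity assumptions. Ye, Li and Han \cite{YLH} combined this technique with a merit function and a BFGS update, in order to avoid the cost of Jacobians. Their local analysis assumes a Lipschitz continuous Jacobian, and the global analysis does not count evaluations. This leaves two questions. How many values of $F$ are needed when nothing is known about the variation of the Jacobian? How much is lost by never computing it?

Two bounds are classical. If $F$ is $L$-Lipschitz and a solution lies within distance $R$, then $O(LR/\eps)$ evaluations give residual $\eps$ \cite{YR,COZ}, and this is optimal in high dimension \cite{Nem,PR}. Cutting plane methods need $O(n\log(1/\eps))$ evaluations \cite{NOR}. One expects to improve on both when the Jacobian has few large singular values, because there is then little to learn. This is true for bilinear games. Karmarkar, O'Carroll and Sidford \cite[Theorem 1.5]{KOS} reach duality gap $\eps$ on unit balls with $O((\|A\|_p/\eps)^{p/(p+1)})$ queries, where $\|A\|_p$ is the Schatten $p$-norm of the payoff matrix and $p\ge1$. Spectral decay of the Hessian has also been used in minimization \cite{Liu,Yue}.

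For nonlinear monotone problems, the quasi-Newton rates in \cite{Aga,JM,Obz} and the recent optimal Newton rates in \cite{JY,HZ,XZ} require a Lipschitz continuous Jacobian. Cutting methods can also profit from the geometry of the feasible set \cite{Log}. We know of no result that determines the complexity of \eqref{VIP} from pointwise bounds on the singular values alone. The difficulty is that the important directions at one point may be unrelated to those at a nearby point.

In this paper, we answer both questions for deterministic methods. Suppose that the $j$th singular value of $\nabla F(x)$ is at most $\sigma_j$ for almost every $x$, and put $\sigma_j=0$ for $j>n$. Theorem \ref{thm:main} shows that the complexity is, up to logarithmic factors,
\begin{equation}\label{Pi}
\Pi(\eps)=\min_{j\ge1}\ j\Big(1+\frac{\sigma_jR}{\eps}\Big).
\end{equation}
The classical bounds correspond to $j=1$ and $j=n+1$. A method that uses only values of $F$ attains \eqref{Pi}, and derivatives of any order can save at most logarithmic factors. The number of large singular values and the condition number of the remaining part are multiplied in \eqref{Pi}, whereas the bilinear bound of \cite{KOS} comes from adding them. The product cannot be avoided for nonlinear problems.

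The proof has two new ingredients. The first is a lower bound on the Gaussian measure of the set that survives the hyperplane cuts. It comes from a change of variables by a resolvent, which involves only pointwise determinants. The second is an interpolation lemma. It lets us reproduce $k$ values of a hard linear operator by a monotone operator whose Jacobian has nuclear norm $O(\log k)$ everywhere.

The other ingredients are known. Cutting at a centroid goes back to Levin and Newman \cite{Lev,New}, and log-concave priors were used in this way in \cite{GNT}. Our query points minimize a Gaussian version of the entropic barrier \cite{BE}. The output is formed from an accuracy certificate \cite{NOR}, and the outer loop is an inexact Halpern iteration as in \cite{Dia}. The lower bound starts from the adversarial rotation of \cite{Nem} and the signed cyclic shift of \cite{PR}. The interpolation uses the Snell envelope from optimal stopping \cite{Sne} and the familiar smoothing of a maximum by an $\ell_q$ norm; see, e.g., \cite{GN}.

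Section 2 describes the problem class and collects known facts. Section 3 presents the algorithms, and Section 4 proves their global rates. The lower bound and the main theorem are in Section 5. Section 6 works out examples, and Section 7 concludes.

Notations. $\|\cdot\|$ is the Euclidean norm or the spectral norm. $P_C$ is the projection onto $C$, and $N_C$ is the normal cone. The singular values of a matrix $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, and $\|A\|_p$ is their $\ell_p$ (quasi-)norm. Logarithms are natural.

\section{Preliminaries}

We first fix the accuracy measure, the problem class and the model of computation.

\begin{definition}
The residual of $x\in C$ is $\res(x)=\dist(0,F(x)+N_C(x))$.
\end{definition}

If $v\in N_C(x)$, then $x=P_C(x+v/\alpha)$ for every $\alpha>0$. Since $P_C$ is nonexpansive,
\begin{equation}\label{natural}
\alpha\|x-P_C(x-F(x)/\alpha)\|\le\res(x).
\end{equation}
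Thus the residual also bounds the stopping criterion of \cite{YLH}.

Fix $\sigma_1\ge\dots\ge\sigma_n\ge0$, $R>0$ and $G\ge\sigma_1R$. Put $L=\sigma_1$ and $\sigma_j=0$ for $j>n$.

\begin{assumption}\label{ass:F}
The mapping $F$ is monotone and Lipschitz continuous on $\R^n$. For almost every $x$, we have $s_j(\nabla F(x))\le\sigma_j$ for $j=1,\dots,n$.
\end{assumption}

\begin{assumption}\label{ass:R}
The initial point $x_0\in C$ satisfies $\|F(x_0)\|\le G$, and \eqref{VIP} has a solution $x^*$ with $\|x_0-x^*\|\le R$.
\end{assumption}

The Jacobian exists almost everywhere by Rademacher's theorem. It need not be continuous or symmetric. Assumption \ref{ass:F} implies that $F$ is $L$-Lipschitz.

\begin{definition}
A deterministic method is given $C,x_0,(\sigma_j),R,G,\eps$. It chooses each query point, and finally its output, as a function of the earlier answers. A \emph{value oracle} returns $F(x)$. A \emph{local oracle} returns the germ of $F$ at $x$, and hence all derivatives that exist there. We denote by $\mathcal N_{\rm val}(\eps)$ and $\mathcal N_{\rm loc}(\eps)$ the least numbers of queries with which a method can guarantee an output $\hat x\in C$ with $\res(\hat x)\le\eps$ under Assumptions \ref{ass:F} and \ref{ass:R}.
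\end{definition}

\begin{proposition}[Minty; see \cite{BC}]\label{minty}
If $T$ is maximal monotone and $\lambda>0$, then $(I+T/\lambda)^{-1}$ is defined everywhere and is nonexpansive. Its fixed points are the zeros of $T$. A continuous monotone mapping on a Euclidean space is maximal monotone, and so is its sum with $N_C$.
\end{proposition}

\begin{proposition}[Gr\"unbaum's inequality {\cite[Lemma 5.12]{LV}}]\label{grunbaum}
Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.
\end{proposition}

\begin{proposition}[\cite{Lie}]\label{halpern}
Let $J$ be nonexpansive with a fixed point $x^*$, and let $w_{t+1}=(w_0+(t+1)J(w_t))/(t+2)$. Then $\|w_t-J(w_t)\|\le2\|w_0-x^*\|/(t+1)$.
\end{proposition}

We also use the change of variables formula for injective Lipschitz mappings \cite{EG}, and Weyl's inequality $s_{i+l-1}(A+B)\le s_i(A)+s_l(B)$.

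\section{Gaussian Hyperplane Method}

We begin with a method for a nonempty compact convex set $K$. It keeps all separating hyperplanes found so far and measures the remaining region $\Omega$ by a nondegenerate Gaussian measure $\gamma$. Directions orthogonal to all the normals do not affect this measure, which is why the dimension will not appear. The method has three steps.

\textbf{Step 1:} Choose a feasible query point. For a nonempty open convex set $\Omega$, define
\[
Z_\Omega(\theta)=\int_\Omega e^{\ip{\theta}{y}}\,d\gamma(y),\qquad
I_\Omega(x)=\sup_{\theta}\{\ip{\theta}{x}-\log Z_\Omega(\theta)\}.
\]
The query point is a minimizer of the closed convex function $I_\Omega$ over $K$.

\textbf{Step 2:} Evaluate $F$ and cut $\Omega$ by the resulting hyperplane. The progress is described by the following result.

\begin{proposition}\label{prop:cut}
Suppose that $\Omega\cap K\neq\emptyset$, and let $x$ minimize $I_\Omega$ over $K$.
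\begin{description}
\item[(i)] There is a set $H\supseteq K$, either a closed half-space or the whole space, such that $\gamma(\Omega\cap H)\le e^{-I_\Omega(x)}$.
\item[(ii)] If $g\ne0$ and $\Omega'=\{y\in\Omega:\ip{g}{y-x}<0\}$, then $I_{\Omega'}(y)\ge I_\Omega(x)+0.45$ for all $y\in K$.
\end{description}
\end{proposition}

\begin{proof}
Let $y\in\Omega$. Integration over a suitable half of a small ball around $y$ gives $Z_\Omega(\theta)\ge a e^{\ip{\theta}{y}}$, where $a>0$ does not depend on $\theta$. Hence $I_\Omega$ is finite, and therefore continuous, on $\Omega$. The subdifferential sum rule gives $\theta\in\partial I_\Omega(x)$ such that
\[
K\subseteq H:=\{y:\ip{\theta}{y-x}\ge0\}.
\]
By conjugacy, $I_\Omega(x)=\ip{\theta}{x}-\log Z_\Omega(\theta)$ and $x=\nabla\log Z_\Omega(\theta)$. The inequality $Z_\Omega(\theta)\ge e^{\ip{\theta}{x}}\gamma(\Omega\cap H)$ proves (i).

The point $x$ is the mean of the log-concave probability measure proportional to $e^{\ip{\theta}{y}}\mathbf 1_\Omega(y)\,d\gamma(y)$. Proposition \ref{grunbaum} gives $Z_{\Omega'}(\theta)\le(1-1/e)Z_\Omega(\theta)$. Thus, for $y\in K$,
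\[
I_{\Omega'}(y)\ge\ip{\theta}{y}-\log Z_{\Omega'}(\theta)\ge I_\Omega(x)-\log(1-1/e).
\]
Since $-\log(1-1/e)>0.45$, we obtain (ii).
\end{proof}

\textbf{Step 3:} Average the query points. Given $x_i$ and $g_i=F(x_i)$, choose weights $\pi$ in the unit simplex that attain
\begin{equation}\label{cert}
\Delta=\min_{\pi}\max_{x\in K}\sum_i\pi_i\ip{g_i}{x_i-x}=\max_{x\in K}\min_i\ip{g_i}{x_i-x}.
\end{equation}
The second equality is the minimax theorem. By monotonicity, $\hat x=\sum_i\pi_ix_i$ satisfies $\ip{F(x)}{\hat x-x}\le\Delta$ for all $x\in K$.

\begin{algorithm}[ht]
\caption{Gaussian Hyperplane Algorithm}\label{alg1}
\textbf{S0.} Given $F$, $K$, a center $c\in K$, a positive number $D\ge\operatorname{diam}K$ and a budget $k\ge1$, let $\gamma$ have mean $c$ and covariance $\omega^2I$, where $\omega=40D/\sqrt k$. Let $\Omega_0$ be the whole space and set $t=0$.

\textbf{S1.} If $t=k$ or $\Omega_t\cap K=\emptyset$, go to \textbf{S3}. Otherwise let $x_t$ minimize $I_{\Omega_t}$ over $K$.

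\textbf{S2.} Evaluate $g_t=F(x_t)$ and set $\Omega_{t+1}=\{x\in\Omega_t:\ip{g_t}{x-x_t}<0\}$. Increase $t$ by one and go to \textbf{S1}.

\textbf{S3.} Return $\hat x=\sum_{i<t}\pi_ix_i$, with $\pi$ from \eqref{cert}.
\end{algorithm}

Algorithm \ref{alg1} deals with the large singular values. The small ones are handled by an outer proximal iteration, in which Algorithm \ref{alg1} computes the resolvents. The proximal term is placed in the feasible set, so that it does not change the singular values. This gives Algorithm \ref{alg2}. Throughout, $c_1=4\cdot10^5$, and $c_2$ is an absolute constant fixed in the proof of Theorem \ref{thm:upper}. We have not optimized the constants.

\begin{algorithm}[ht]
\caption{Regularized Gaussian Hyperplane Algorithm}\label{alg2}
\textbf{S0.} Given $\eps>0$ and an index $j\ge1$, set $w_0=x_0$, $t=0$ and
\begin{gather*}
\lambda=24\sigma_j+\eps/R,\qquad\mu=72c_1\lambda,\qquad k=\lceil c_2\,j\log(2+G/\eps)\rceil,\\
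m=\lceil8\mu R/\eps\rceil,\qquad L'=L+\eps/R,\qquad\delta=\frac{\eps}{12L'(m+1)}.
\end{gather*}
\textbf{S1.} Set $c=x_0$ and $r=3R$.

\textbf{S2.} While $r>\delta$, do the following. Apply Algorithm \ref{alg1} in $\R^{n+1}$, with center $(c,0)$, $D=3r$ and budget $k$, to
\begin{equation}\label{lift}
\begin{aligned}
\widehat F(x,\tau)&=\big(F(x)+\mu(c-w_t),\ \mu r/2\big),\\
\widehat K&=\{(x,\tau):x\in C,\ \|x-c\|^2\le r\tau,\ \tau\le r\}.
\end{aligned}
\end{equation}
Replace $c$ by the $x$-part of the output and $r$ by $r/2$.

\textbf{S3.} Set $z_t=c$. If $t=m$, return $\hat x=P_C(z_m-F(z_m)/L')$.

\textbf{S4.} Set $w_{t+1}=(x_0+(t+1)z_t)/(t+2)$. Increase $t$ by one and go to \textbf{S1}.
\end{algorithm}

\begin{remark}
Algorithm \ref{alg2} evaluates $F$ only at points of $C$, and Algorithm \ref{alg1} needs no information about $(\sigma_j)$. Step \textbf{S1} of Algorithm \ref{alg1} is a convex problem involving Gaussian integrals over a polyhedron. It uses no evaluation of $F$. As in the center of gravity method, we take it to be solved exactly and count only evaluations.
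\end{remark}

\section{Global Convergence}

The key lemma shows that the remaining region has large measure as long as $\Delta$ is large. For $\lambda>0$, put
\[
B_\lambda=1+\frac L\lambda+\frac{\max_K\|F\|}{\lambda D},\qquad
\mathcal D_k(\lambda)=10+4\log B_\lambda+\sum_{i=1}^{3k}\log\Big(1+\frac{\sigma_i}{\lambda}\Big).
\]

\begin{lemma}\label{lem:volume}
Let Assumption \ref{ass:F} hold, let $k\ge4$, and let $K,c,D,\gamma$ be as in Algorithm \ref{alg1}. Let $x_0,\dots,x_{k-1}\in K$, $g_i=F(x_i)$ and
\[
\Omega=\{x:\ip{g_i}{x-x_i}<0\text{ for all }i\}.
\]
Suppose that some $\bar x\in K$ satisfies $\ip{g_i}{x_i-\bar x}\ge c_1\lambda D^2$ for all $i$. If $H\supseteq K$ is a closed half-space or the whole space, then
\[
\gamma(\Omega\cap H)\ge\exp\big(-0.19k-\mathcal D_k(\lambda)\big).
\]
\end{lemma}

\begin{proof}
We divide the proof into four steps.

\textbf{Step 1.} We reduce to a subspace of dimension at most $3k$. Since $K$ is compact and convex, VIP$(F,K)$ has a solution. Translate it to the origin, and put
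\[
u=F(0),\qquad E=H\cap\{x:\ip{u}{x}\ge0\}.
\]
Then $0\in K\subseteq E$ and $-u\in N_E(0)$. Let $\nu$ be the inner unit normal of $H$, with $\nu=0$ if $H$ is the whole space. Let $V$ be the linear span of $u,\nu,c,\bar x$ and all $x_i,g_i$. Its dimension is $d\le2k+4\le3k$. Membership in $\Omega\cap H$ depends only on the projection onto $V$. Hence
\begin{equation}\label{marginal}
\gamma(\Omega\cap H)=\int_{\Omega\cap H\cap V}\phi(y-c)\,dy,\qquad
\phi(y)=(2\pi\omega^2)^{-d/2}e^{-\|y\|^2/(2\omega^2)} .
\end{equation}

\textbf{Step 2.} We construct a monotone mapping on $V$ with a zero near the origin. Put
\[
\bar G=\lambda DB_\lambda=\max_K\|F\|+(L+\lambda)D,\qquad M=101\lambda B_\lambda^2,\qquad z=-u/M .
\]
Then $P_E(z)=0$ and $\|z\|\le D/(101B_\lambda)$. In particular, $\|z\|\le D$ and $L\|z\|\le\lambda D/101$.

By Fubini's theorem, there are arbitrarily small $b\in\R^n$ such that, for almost every $x\in V$, the Jacobian $\nabla F(x+b)$ exists and satisfies the bounds of Assumption \ref{ass:F}. Fix such a $b$ with $L(2\|b\|+\|z\|)\le\lambda D$. For $x\in V$, define
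\[
T(x)=P_V\big(F(x+b)-F(z+b)\big)+u+M(x-P_E(x)).
\]
The mapping $I-P_E$ is monotone and nonexpansive, with values in $\operatorname{span}\{u,\nu\}$. Therefore $T:V\to V$ is monotone and Lipschitz, $T(z)=0$, and
\begin{equation}\label{Terr}
\|T(x)-P_VF(x)-M(x-P_E(x))\|\le\lambda D .
\end{equation}
By Proposition \ref{minty}, $\Psi=I+T/\lambda$ is a bijection of $V$. Since $\ip{T(x)}{x-z}\ge0$, we have
\begin{equation}\label{firm}
\|x-z\|^2+\|T(x)\|^2/\lambda^2\le\|\Psi(x)-z\|^2 .
\end{equation}

Almost everywhere in $V$, the matrix $\nabla T$ is a compression of $\nabla F$ plus a matrix of rank at most two and norm at most $M$. Thus $s_1(\nabla T)\le L+M$ and $s_{i+2}(\nabla T)\le\sigma_i$. Using $s_i(I+X)\le1+s_i(X)$ and $1+(L+M)/\lambda\le102B_\lambda^2$, we obtain
\begin{equation}\label{det}
|\det\nabla\Psi|\le102^2B_\lambda^4\prod_{i=1}^{3k}\Big(1+\frac{\sigma_i}\lambda\Big)\le\tfrac12e^{\mathcal D_k(\lambda)}.
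\end{equation}

\textbf{Step 3.} Let $X=\{x\in V:\|\Psi(x)-z\|\le100D\}$. We show that the affine mapping
\[
Y(x)=\tfrac{30}{31}\,x+\tfrac1{31}\,\bar x+\rho\nu,\qquad\rho=D/B_\lambda,
\]
sends $X$ into $\Omega\cap H\cap V$.

Let $x\in X$. By \eqref{firm}, $\|x\|\le101D$ and $\|T(x)\|\le100\lambda D$. Then \eqref{Terr} gives
\[
M\dist(x,E)\le101\lambda D+\|u\|+101LD\le101\bar G=M\rho .
\]
So $\dist(x,H)\le\rho$. Since $\bar x\in H$, it follows that $Y(x)\in H$.

Next, $x-x_i\in V$, and $\ip{x-P_E(x)}{x-x_i}\ge0$ because $x_i\in E$. Monotonicity of $F$ and \eqref{Terr} yield
\[
\ip{g_i}{x-x_i}\le\ip{P_VF(x)}{x-x_i}\le(\|T(x)\|+\lambda D)\|x-x_i\|\le101\cdot102\,\lambda D^2 .
\]
Also $\rho\|g_i\|\le\rho\bar G=\lambda D^2$. Therefore
\[
\ip{g_i}{Y(x)-x_i}\le(10302-c_1/31+1)\lambda D^2<0,
\]
and $Y(x)\in\Omega$.

\textbf{Step 4.} We estimate the measure of $Y(X)$. Each of $\|z\|$, $\|c\|$, $\|\bar x-c\|$ and $\rho$ is at most $D$. Hence $\|Y(x)-c\|\le\frac{30}{31}\|x-z\|+3D$. By convexity of the square and \eqref{firm},
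\[
\|Y(x)-c\|^2\le\|\Psi(x)-z\|^2+279D^2 .
\]
Since $279D^2/(2\omega^2)\le0.09k$, we get $\phi(Y(x)-c)\ge e^{-0.09k}\phi(\Psi(x)-z)$. The determinant of $Y$ on $V$ is $(30/31)^d\ge e^{-0.1k}$. Using \eqref{marginal}, the change of variables $w=\Psi(x)$ and \eqref{det}, we find
\begin{align*}
\gamma(\Omega\cap H)&\ge e^{-0.19k}\int_X\phi(\Psi(x)-z)\,dx\\
&\ge2e^{-0.19k-\mathcal D_k(\lambda)}\int_{\{w\in V:\|w-z\|\le100D\}}\phi(w-z)\,dw .
\end{align*}
The last integral is at least $1/2$ by Markov's inequality, because $d\omega^2\le4800D^2$. This proves the lemma.
\end{proof}

\begin{theorem}\label{thm:gap}
Let Assumption \ref{ass:F} hold. Algorithm \ref{alg1} uses at most $k$ evaluations of $F$, and its certificate satisfies
\[
\Delta\le c_1\lambda D^2\qquad\text{for every }\lambda>0\text{ with }\mathcal D_k(\lambda)\le k/4 .
\]
\end{theorem}

\begin{proof}
The condition on $\lambda$ implies $k\ge40$. Suppose that $\Delta>c_1\lambda D^2$, and let $\bar x$ attain the last maximum in \eqref{cert}. Then $\bar x\in\Omega_t\cap K$ throughout the run. So the algorithm makes all $k$ evaluations, and every $g_t$ is nonzero.

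Since $I_{\Omega_0}\ge0$, Proposition \ref{prop:cut}(ii) gives $\min_KI_{\Omega_k}\ge0.45k$. By Proposition \ref{prop:cut}(i), $\gamma(\Omega_k\cap H)\le e^{-0.45k}$ for some $H\supseteq K$. Lemma \ref{lem:volume} gives $\gamma(\Omega_k\cap H)\ge e^{-0.44k}$, a contradiction.
\end{proof}

We now turn to Algorithm \ref{alg2}. Write $J=(I+(F+N_C)/\mu)^{-1}$.

\begin{lemma}\label{lem:halve}
Consider a call in \textbf{S2} of Algorithm \ref{alg2} with $c\in C$ and $\|c-J(w_t)\|\le r$. If its certificate satisfies $\Delta\le c_1\lambda(3r)^2$, then the new center $c^+$ belongs to $C$ and $\|c^+-J(w_t)\|\le r/2$.
\end{lemma}

\begin{proof}
Let $p=J(w_t)$ and $\tau_p=\|p-c\|^2/r$. Then $(p,\tau_p)\in\widehat K$. For any $(x,\tau)\in\widehat K$, monotonicity gives
\begin{align*}
\ip{\widehat F(x,\tau)}{(x,\tau)-(p,\tau_p)}
&\ge\ip{F(p)+\mu(c-w_t)}{x-p}+\tfrac\mu2\big(\|x-c\|^2-\|p-c\|^2\big)\\
&=\ip{F(p)+\mu(p-w_t)}{x-p}+\tfrac\mu2\|x-p\|^2\\
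&\ge\tfrac\mu2\|x-p\|^2 .
\end{align*}
Averaging over the query points with the weights $\pi$ gives $\frac\mu2\|c^+-p\|^2\le\Delta\le\mu r^2/8$. Finally, $c^+\in C$ by convexity.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:F} and \ref{ass:R} hold. For every $j\ge1$ and $\eps>0$, Algorithm \ref{alg2} returns $\hat x\in C$ with $\res(\hat x)\le\eps$ after
\[
O\Big(j\Big(1+\frac{\sigma_jR}{\eps}\Big)\log^2\Big(2+\frac G\eps\Big)\Big)
\]
evaluations of $F$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Put $\Theta=2+G/\eps$, so that $LR/\eps\le\Theta$. The parameters satisfy
\[
\lambda\ge\eps/R,\qquad\mu R=O(\Theta\eps),\qquad R/\delta=O(\Theta^2),\qquad(m+1)\delta\le R/12 .
\]
Let $\bar w_t$ be the exact iteration of Proposition \ref{halpern} for $J$, started at $x_0$. Nonexpansiveness gives $\|\bar w_t-x^*\|\le R$.

\textbf{Step 1.} We prove by induction that
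\begin{equation}\label{track}
\|w_t-\bar w_t\|\le t\delta,\qquad\|z_t-J(w_t)\|\le\delta\qquad(0\le t\le m).
\end{equation}
The first inequality holds at $t=0$. The two inequalities at $t$ imply the first at $t+1$. It remains to deduce the second from the first.

The first inequality gives $\|w_t-x^*\|\le2R$. Hence both $w_t$ and $J(w_t)$ lie within $3R$ of $x_0$, and $\|c-J(w_t)\|\le r$ holds after \textbf{S1}. Consider any call in \textbf{S2} for which this last inequality holds. Then $\delta<r\le3R$, $\|c-x_0\|\le6R$, and the $x$-parts of points of $\widehat K$ lie within $9R$ of $x_0$. Therefore
\[
\max_{\widehat K}\|\widehat F\|\le G+9LR+11\mu R=O(\Theta\eps).
\]
The set $\widehat K$ is compact and convex, with diameter at most $3r$. The mapping $\widehat F$ satisfies Assumption \ref{ass:F} with the same numbers $\sigma_i$. So this call has $B_\lambda=O(\Theta^3)$. Since $\sigma_i/\lambda\le1/24$ for $i\ge j$,
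\[
\mathcal D_k(\lambda)\le O(\log\Theta)+(j-1)\log(1+\Theta)+k/8 .
\]
This is at most $k/4$ if the absolute constant $c_2$ is large enough. Theorem \ref{thm:gap} and Lemma \ref{lem:halve} now show that $\|c-J(w_t)\|\le r$ is preserved when $r$ is halved. This proves \eqref{track}.

\textbf{Step 2.} We bound the residual. Let $\bar z=J(\bar w_m)$. By Proposition \ref{halpern} and \eqref{track},
\[
\res(\bar z)\le\mu\|\bar w_m-\bar z\|\le\frac\eps4,\qquad\|z_m-\bar z\|\le(m+1)\delta=\frac{\eps}{12L'} .
\]
The mapping $x\mapsto x-P_C(x-F(x)/L')$ is $3$-Lipschitz. Together with \eqref{natural}, this gives $L'\|z_m-\hat x\|\le\eps/2$. Since $L'(z_m-\hat x)-F(z_m)\in N_C(\hat x)$, we conclude that
\[
\res(\hat x)\le(L'+L)\|z_m-\hat x\|\le\eps .
\]

\textbf{Step 3.} There are $m+1=O(1+\sigma_jR/\eps)$ outer iterations. Each makes $O(\log\Theta)$ calls, and each call uses at most $k=O(j\log\Theta)$ evaluations. One more evaluation is made in \textbf{S3}. The stated bound follows.
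\end{proof}

\begin{remark}
Apart from the Lipschitz constant, the Jacobian enters the analysis only through \eqref{det}. Jacobians at different points are never compared.
\end{remark}

\section{Lower Bound}

Next we show that the product in Theorem \ref{thm:upper} is necessary. The function $\|u\|^2/2$ on $\R^d$ has a Hessian of trace $d$. The following lemma shows that its gradient at any $m$ points can be reproduced with trace $O(\log m)$, however the points are placed.

\begin{lemma}\label{lem:interp}
Let $v_1,\dots,v_m\in\R^d$ be distinct. There is a convex function $f\in C^\infty(\R^d)$ with bounded gradient such that $\nabla f\equiv v_i$ in a neighborhood of each $v_i$, and
\[
\tr\nabla^2f(u)\le11(1+\log m),\qquad\forall\,u\in\R^d .
\]
\end{lemma}

\begin{proof}
For $m=1$, take a linear function. Let $m\ge2$, and put
\[
\ell_i(u)=\ip{v_i}{u}-\tfrac12\|v_i\|^2,\qquad q=2+2\log m,\qquad a=e(q-1).
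\]
Let $\chi$ be a standard Gaussian vector in $\R^d$. For $h>0$, define
\[
f_0=\max_i\ell_i,\qquad f_{t+1}(u)=\max\big\{f_0(u),\ \E f_t(u+\sqrt h\,\chi)-ah\big\}.
\]
By induction, this is a nondecreasing sequence of convex functions with Lipschitz constant $\max_i\|v_i\|$.

\textbf{Step 1.} We show that every $f_t$ equals $\ell_i$ on the open set
\[
U_i=\{u:\ell_i(u)-\ell_l(u)>\tfrac14\|v_i-v_l\|^2\text{ for all }l\ne i\}.
\]
This set contains $v_i$ and does not depend on $h$. For $l\ne i$, put $n_l=(v_l-v_i)/\|v_l-v_i\|$, and define
\[
\psi(z)=\Big(\sum_{l\ne i}|\ip{n_l}{z}|^q\Big)^{2/q}.
\]
At $y\neq0$, the Hessian of the squared $\ell_q$ norm is bounded above by
\[
2(q-1)\|y\|_q^{2-q}\operatorname{diag}(|y_l|^{q-2}).
\]
Thus $\psi$ has a Lipschitz gradient. Since the $n_l$ are unit vectors, H\"older's inequality gives $\tr\nabla^2\psi\le2(q-1)m^{2/q}\le2a$ almost everywhere. Integrating the heat equation, we obtain
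\begin{equation}\label{barrier}
\E\psi(z+\sqrt h\,\chi)\le\psi(z)+ah .
\end{equation}

Fix $u_0\in U_i$. For all $z$ and $l\ne i$,
\[
(\ell_l-\ell_i)(u_0+z)\le\|v_l-v_i\|\ip{n_l}{z}-\tfrac14\|v_l-v_i\|^2\le\ip{n_l}{z}^2\le\psi(z).
\]
Hence $f_0\le\ell_i+\psi(\cdot-u_0)$. By \eqref{barrier} and induction, the same bound holds for every $f_t$. Evaluating at $u_0$ gives $f_t(u_0)=\ell_i(u_0)$.

\textbf{Step 2.} The functions $f_t$ have a common Lipschitz constant and a common value at $v_1$. They therefore increase to a finite convex function $f_\infty$ with the same Lipschitz constant. It equals $\ell_i$ on $U_i$. Passing to the limit in the recursion gives
\begin{equation}\label{super}
\E f_\infty(u+\sqrt h\,\chi)-f_\infty(u)\le ah .
\end{equation}

Let $f$ be the convolution of $f_\infty$ with a smooth probability density supported in a small ball around zero. Choose this density independently of $h$, and so that $\nabla f\equiv v_i$ near each $v_i$. Then $f$ is smooth and convex, has bounded gradient, and satisfies \eqref{super}. Its third derivatives are bounded uniformly in $u$ and $h$. Taylor's formula in \eqref{super} yields
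\[
\tr\nabla^2f(u)\le2a+O(\sqrt h)
\]
uniformly in $u$. Since $2a=2e(1+2\log m)<11(1+\log m)$, a sufficiently small $h$ proves the lemma.
\end{proof}

We apply this lemma to a linear chain. Index the standard basis of $\R^{2d}$ as $e_{1-d},\dots,e_d$, and define
\[
Se_i=e_{i+1}\ \ (i<d),\qquad Se_d=-e_{1-d},\qquad\Sigma e_i=e_{1-i},\qquad A=I-S .
\]
The affine mapping $\Gamma(\xi)=A\xi-e_1$ vanishes at the point $\xi^*$ with $\xi^*_i=1/2$ for $i\ge1$ and $\xi^*_i=-1/2$ for $i\le0$. The eigenspaces of $\Sigma$ for the eigenvalues $+1$ and $-1$ have the orthonormal bases
\[
e_i^{\pm}=(e_i\pm e_{1-i})/\sqrt2,\qquad i=1,\dots,d .
\]

\begin{lemma}\label{lem:operator}
For any set of at most $m$ points in $\R^{2d}$, there is a monotone $C^\infty$ mapping $\Phi:\R^{2d}\to\R^{2d}$ with the following properties.
\begin{description}
\item[(i)] For each point $\xi$ of the set, $\Phi$ is constant and equal to $\Gamma(\xi)$ near $\xi$.
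\item[(ii)] $\|\nabla\Phi\|_1\le44(1+\log m)$ everywhere.
\item[(iii)] $\Sigma\Phi$ is a gradient.
\end{description}
\end{lemma}

\begin{proof}
The matrix $S$ is orthogonal, $S^{2d}=-I$ and $\Sigma S\Sigma=S^\top$. Hence $A$ is invertible, $A+A^\top=A^\top A$ and $\Sigma A\Sigma=A^\top$. It follows that $W=2A^{-1}-I$ is skew-symmetric, that $\Sigma W\Sigma=-W$, and that
\begin{equation}\label{inverse}
2(\xi-\xi^*)-W\Gamma(\xi)=\Gamma(\xi).
\end{equation}

Project the values of $\Gamma$ at the given points onto the two eigenspaces of $\Sigma$. Apply Lemma \ref{lem:interp} in each eigenspace, after removing repeated points, and add the two functions. We obtain a smooth convex function $f$ with bounded gradient such that $\nabla f\equiv\Gamma(\xi)$ near $\Gamma(\xi)$ for each given $\xi$. Its Hessian commutes with $\Sigma$ and has trace at most $\Lambda=22(1+\log m)$.

Define $\Phi(\xi)$ to be the solution $g$ of
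\begin{equation}\label{implicit}
g=\nabla f\big(2(\xi-\xi^*)-Wg\big).
\end{equation}
A solution exists by Brouwer's theorem. If $g,g'$ are solutions for $\xi,\xi'$, then cocoercivity of $\nabla f$ and skew-symmetry of $W$ give
\[
\Lambda^{-1}\|g-g'\|^2\le2\ip{g-g'}{\xi-\xi'} .
\]
So $\Phi$ is well defined and monotone. Let $\xi$ be one of the given points. By \eqref{inverse}, $g=\Gamma(\xi)$ solves \eqref{implicit} at all points near $\xi$. This proves (i).

Let $Q$ be the Hessian of $f$ at the argument in \eqref{implicit}. The matrix $Q^{1/2}WQ^{1/2}$ is skew-symmetric, so $\det(I+QW)=\det(I+Q^{1/2}WQ^{1/2})\ne0$. By the implicit function theorem, $\Phi$ is smooth and
\[
\nabla\Phi=2Q^{1/2}\big(I+Q^{1/2}WQ^{1/2}\big)^{-1}Q^{1/2}.
\]
The middle factor has norm at most one. H\"older's inequality for Schatten norms gives $\|\nabla\Phi\|_1\le2\tr Q$, which is (ii). The same formula gives $\Sigma\nabla\Phi\,\Sigma=\nabla\Phi^\top$. Thus $\Sigma\nabla\Phi$ is symmetric everywhere, and (iii) follows.
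\end{proof}

\begin{theorem}\label{thm:lower}
Let $R,\eps>0$, $k\ge0$, $d=k+1$ and $n_1,n_2\ge2d$. Take $C=\R^{n_1}\times\R^{n_2}$ and $x_0=0$. For every deterministic method that makes at most $k$ queries to a local oracle, there is a convex--concave $C^\infty$ function $\mathcal L$ whose operator $F=(\nabla_1\mathcal L,-\nabla_2\mathcal L)$ has the following properties.
\begin{description}
\item[(i)] $F$ has a zero of norm $R$.
\item[(ii)] At every point, $\rank\nabla F\le2d$ and $\|\nabla F\|_1\le88\,(\eps/R)\,d\,(1+\log(d+2))$.
\item[(iii)] The output $\hat x$ satisfies $\|F(\hat x)\|\ge2\eps$. Moreover, $\ip{F(y)}{\hat x-y}\ge\eps R/2$ for some $y$ with $\|y\|\le2R$.
\end{description}
\end{theorem}

\begin{proof}
By adding unused queries, we may assume that the queries are $x_1,\dots,x_k$. Write $x_d=\hat x$, and put
\[
\rho=R\sqrt{2/d},\qquad\beta=2\eps d/R,\qquad E_t=\operatorname{span}\{e_i^+,e_i^-:1\le i\le t\}.
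\]
Then $E_0=\{0\}$ and $\Gamma(E_{t-1})\subseteq E_t$ for $1\le t\le d$.

\textbf{Step 1.} We run the method and construct a linear isometry $U:\R^{2d}\to\R^{n_1}\times\R^{n_2}$. When $x_t$ is produced, choose unit vectors
\[
Ue_t^+\in\R^{n_1}\times\{0\},\qquad Ue_t^-\in\{0\}\times\R^{n_2},
\]
orthogonal to $x_1,\dots,x_t$ and to the vectors chosen earlier. This is possible because each factor is subject to at most $2t-1<2d$ linear conditions.

Whatever vectors are chosen later, the point $\xi^{(t)}=U^\top x_t/\rho$ belongs to $E_{t-1}$ and is already determined. So is $g_t=\beta\rho\,U\Gamma(\xi^{(t)})$. If $t\le k$, answer the query with the constant germ $g_t$.

\textbf{Step 2.} We realize these answers by a single operator. Let $\zeta=\xi^*+\frac14\sum_ie_i$. Apply Lemma \ref{lem:operator} to the points $\xi^{(1)},\dots,\xi^{(d)},\xi^*,\zeta$, and set
\[
F(x)=\beta\rho\,U\Phi(U^\top x/\rho).
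\]
This mapping is smooth and monotone, and it equals $g_t$ near $x_t$. Hence the method, when applied to $F$, produces exactly $x_1,\dots,x_d$.

We have $U\Sigma=\operatorname{diag}(I,-I)U$. By Lemma \ref{lem:operator}(iii), $F=(\nabla_1\mathcal L,-\nabla_2\mathcal L)$ for a smooth function $\mathcal L$, which is convex--concave because $F$ is monotone. The point $\rho U\xi^*$ is a zero of $F$, and its norm is $R$ because $\|\xi^*\|^2=d/2$. This proves (i). Part (ii) follows from $\nabla F=\beta U\nabla\Phi\,U^\top$ and Lemma \ref{lem:operator}(ii).

\textbf{Step 3.} For any $\xi$, the coordinates of $\Gamma(\xi)$ sum to $2\xi_d-1$. The coordinates of $\xi^{(d)}\in E_{d-1}$ with indices $d$ and $1-d$ vanish. Therefore $\|\Gamma(\xi^{(d)})\|\ge(2d)^{-1/2}$, and
\[
\|F(\hat x)\|\ge\beta\rho/\sqrt{2d}=2\eps .
\]
Finally, $\Gamma(\zeta)=\frac12e_{1-d}$, $\zeta_{1-d}=-\frac14$ and $\|\zeta\|^2=5d/8$. For $y=\rho U\zeta$, we get $\|y\|\le2R$ and
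\[
\ip{F(y)}{\hat x-y}=\beta\rho^2\ip{\Gamma(\zeta)}{\xi^{(d)}-\zeta}=\beta\rho^2/8=\eps R/2 .
\]
This proves (iii).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c_3,c_4>0$ with the following property. For every $n$, every $\sigma_1\ge\dots\ge\sigma_n\ge0$, all $R,\eps>0$ and every $G\ge\sigma_1R$, the quantity $\Pi=\Pi(\eps)$ in \eqref{Pi} satisfies
\[
\frac{c_3\,\Pi}{\log(2+\Pi)}-1\ \le\ \mathcal N_{\rm loc}(\eps)\ \le\ \mathcal N_{\rm val}(\eps)\ \le\ c_4\,\Pi\,\log^2\Big(2+\frac G\eps\Big).
\]
The lower bound remains valid for unconstrained convex--concave $C^\infty$ problems.
\end{theorem}

\begin{proof}
The last inequality is Theorem \ref{thm:upper} with a minimizing index $j$. The middle one holds by definition.

For the first, suppose that $d=k+1$ satisfies
\begin{equation}\label{small}
90\,d\,(1+\log(d+2))\le\Pi .
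\end{equation}
Since $\Pi\le n+1$, we can write $n=n_1+n_2$ with $n_1,n_2\ge2d$. Given a method with $k$ queries, take $F$ from Theorem \ref{thm:lower}. For $j\le2d$, the definition of $\Pi$ gives
\[
j\sigma_j\ge\frac\eps R(\Pi-2d)\ge88\,\frac\eps R\,d\,(1+\log(d+2))\ge\|\nabla F(x)\|_1\ge j\,s_j(\nabla F(x)).
\]
For $j>2d$, we have $s_j(\nabla F(x))=0$. Thus Assumption \ref{ass:F} holds. Since $F$ has a zero of norm $R$, we also have $\|F(0)\|\le\sigma_1R\le G$, and Assumption \ref{ass:R} holds. The method fails on this problem. Hence \eqref{small} is false for $k=\mathcal N_{\rm loc}(\eps)$, which gives the first inequality.
\end{proof}

\section{Examples}

We evaluate Theorem \ref{thm:main} in several cases. Write $\kappa=LR/\eps$ and assume $\kappa\ge2$. The symbol $\widetilde\Theta$ hides logarithmic factors.

\subsection{Bounds on individual singular values}

\textbf{Ex 1.} Let $\sigma_j=L$ for all $j\le n$. Then $\Pi=1+\min\{\kappa,n\}$, and we recover the two classical bounds.

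\textbf{Ex 2.} Let $\sigma_1=\dots=\sigma_r=L$ and $\sigma_{r+1}=\dots=\sigma_n=\delta\le L$. Then
\[
\Pi=\min\big\{1+\kappa,\ (r+1)(1+\delta R/\eps),\ n+1\big\}.
\]
The $r$ large singular values cost at most a factor $r+1$, and their size need only enter through logarithms. On the other hand, the additive bound $r+\delta R/\eps$ is in general out of reach. In this sense, the large directions cannot be learned once and then reused.

\textbf{Ex 3.} Let $\sigma_j=Lj^{-\alpha}$ for $j\le n$, with $\alpha>0$. The complexity is
\[
\widetilde\Theta\big(\min\{n,\ \kappa^{\min\{1,1/\alpha\}}\}\big).
\]
In high dimension, the optimal residual after $k$ queries is therefore $\widetilde\Theta(LR\,k^{-\max\{1,\alpha\}})$. Decay gives a polynomial gain exactly when $\alpha>1$. In that case,
\[
\sum_i\log(1+\sigma_i/\lambda)=O_\alpha\big((L/\lambda)^{1/\alpha}\big).
\]
Theorem \ref{thm:gap} then gives $\Delta=O_\alpha(LD^2k^{-\alpha})$ for Algorithm \ref{alg1}, once $k$ exceeds a multiple, depending on $\alpha$, of $\log(2+\max_K\|F\|/(LD))$. This rate has no logarithmic factor, and the algorithm uses neither $L$ nor $\alpha$.

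\textbf{Ex 4.} Let $\sigma_j=L2^{1-j}$ for $j\le n$. Then $\Pi=O(\log\kappa)$, so $O(\log^3(2+G/\eps))$ evaluations suffice in every dimension and on every closed convex set.

\subsection{Bounds on Schatten norms}

\textbf{Ex 5.} Suppose that $\|\nabla F(x)\|_p\le L$ almost everywhere, where $0<p\le\infty$. Then $s_j(\nabla F(x))\le Lj^{-1/p}$, and Theorem \ref{thm:upper} applies. The operator of Theorem \ref{thm:lower} has rank at most $2d$, so
\[
\|\nabla F\|_p\le(2d)^{\max\{0,\,1/p-1\}}\|\nabla F\|_1 .
\]
Together, these facts show that the complexity in sufficiently high dimension is $\widetilde\Theta(\kappa^{\min\{p,1\}})$. For every $p\ge1$, it is at least of order $\kappa/\log\kappa$.

The lower bound also holds for the duality gap. Indeed, convexity and concavity give
\[
\mathcal L(\hat x_1,y_2)-\mathcal L(y_1,\hat x_2)\ge\ip{F(y)}{\hat x-y},
\]
and for $R=1/2$ the point $y$ of Theorem \ref{thm:lower} lies in the product of the unit balls. With nuclear norm at most one, bilinear games on these balls need only $O(\eps^{-1/2})$ queries \cite{KOS}, while smooth convex--concave games need $\Omega(\eps^{-1}/\log(1/\eps))$. The worst problems in this class are thus nonlinear, unlike those in the class of all Lipschitz monotone operators.

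\section{Conclusion}

We have determined, up to logarithmic factors, the deterministic complexity of monotone variational inequalities under arbitrary pointwise bounds on the singular values of the Jacobian. It equals $\min_jj(1+\sigma_jR/\eps)$. Separating hyperplanes and operator values are enough to attain it. A polynomial improvement by a deterministic Newton or quasi-Newton method requires further assumptions on the problem.

Our bounds concern evaluations and not arithmetic cost. The upper bound uses the assumptions on $F$ outside the feasible set, although it makes no queries there. Whether randomized methods can improve on the product remains open.

\end{document}
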